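# A Short Proof that Optimal Recommendation Slates are Myopically Optimal Queries under Zero or Constant Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Viappiani and Boutilier showed that, for noiseless and constant-noise responses, a slate of $k$ options that maximizes expected utility of selection is also a myopically optimal choice query. We prove both cases at once, with one pointwise inequality and one line of expectations. The idea is that a constant-noise user is an exact optimizer over the lotteries that give each response probability at least $\beta$. The same proof shows that the slate is optimal among all $k$-response queries whose likelihoods are at least $\beta$. As the original argument requires, slates may repeat an option. We also treat sets without repetition, and show that the constant-noise statement can fail if exactly $k$ distinct options are demanded.

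## 1 Introduction

A system that is unsure of a user's utility function can show her a slate of options for two reasons. It may want her to take a good option now, which is measured by *expected utility of selection* (EUS). Or it may want to learn from her choice before recommending, which is measured by *expected posterior utility* (EPU). The main theorem of Viappiani and Boutilier [1, Theorem 2] states that, for noiseless and constant-noise responses, maximizing the first also maximizes the second.

Their proof introduces a transformation $T$ of slates. It partitions utility space according to the best options of both $S$ and $T(S)$, and conditions the belief on each of the $k^2$ cells. It then expands EUS and EPU over the cells and compares the diagonal and off-diagonal terms, once for each response model. A journal version appeared as [2]; we have not been able to consult its proofs, so our detailed comparison is with [1].

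The noiseless case has been revisited several times. Cohn, Singh and Durfee [3] show, for finite decision problems, that the best $k$-option choice query is optimal among all $k$-response queries. Lin et al. [4] and Astudillo et al. [5] prove the noiseless theorem in Bayesian optimization, with additive guarantees under probit and logistic noise. The idea behind these noiseless results is that the option finally recommended is no better than the best of those that might have been recommended. At zero noise, our proof reduces to that idea.

Our contribution is to prove the whole theorem, noise included, at the cost of the noiseless case. We treat constant noise as a constraint under which the user optimizes, as in Selten's perturbed games [6]. Since the constraint is the same for every slate, EUS and EPU become the two partial maxima of one function. The proof then needs no transformation, partition, projected belief or case distinction. We also use the standard expression of EPU as a maximum over a second slate, found for example in [7, 8].

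Section 2 gives the definitions, and Section 3 gives the theorem and its complete proof. Section 4 discusses sets without repetition and logistic responses. Its results are proved in the appendix and are not needed for Section 3.

## 2 Background: Recommendation Slates and Choice Queries

Let $X$ be a set of options. Option $x$ has utility $u(x;w)$, where the unknown parameter $w\in W$ is distributed according to a belief $\theta$. We fix $\theta$, write $\mathbb E$ for expectation over $w$, and assume that each $u(x;\cdot)$ is integrable. A *slate* is a list $S=(x_1,\dots,x_k)\in X^k$, with utility vector $u_S(w)=(u(x_1;w),\dots,u(x_k;w))$.

**Response models.** Fix $0\le\beta\le 1/k$. Shown $S$, the user selects a position of highest utility with probability $\alpha=1-(k-1)\beta$, and each other position with probability $\beta$. Ties are broken by any measurable rule, possibly at random. We write $q_S(w)\in\mathbb R^k$ for the vector of selection probabilities. The *noiseless* model NL is the case $\beta=0$, and the *constant noise* model C is the case $\beta>0$. The value of $S$ as a recommendation is

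$$
EUS(S)=\mathbb E[q_S\cdot u_S]. \tag{1}
$$

**Queries.** A *$k$-response query* is a measurable map $q$ that assigns to each $w$ a probability vector $(q_1(w),\dots,q_k(w))$ over responses. After seeing the response, the system recommends the best option under its posterior. The value of the query is

$$
EPU(q)=\sum_{i=1}^k P(i)\sup_{x\in X}\mathbb E[u(x;w)\mid i]
=\sum_{i=1}^k\sup_{x\in X}\mathbb E[q_i(w)\,u(x;w)]
=\sup_{Y\in X^k}\mathbb E[q\cdot u_Y]. \tag{2}
$$

The first equality is the definition, with responses of probability zero contributing zero. The second is Bayes' rule, and the third collects the $k$ separate choices of $x$ into a list.

The *choice query* $S$ is the query $q_S$, and we write $EPU(S)=EPU(q_S)$. Myopic expected value of information is EPU minus the constant $\sup_x\mathbb E[u(x;w)]$, so the two criteria have the same maximizers.

## 3 Optimal Recommendation Slates are Optimal Queries

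Call a $k$-response query $q$ *$\beta$-noisy* if $q_i(w)\ge\beta$ for all $i$ and $w$. Every choice query is $\beta$-noisy, since $\alpha\ge\beta$.

**Theorem 1** *Let responses follow NL or C, and let $S^*$ maximize EUS over $X^k$. Then*

$$
EPU(q)\le EUS(S^*)\le EPU(S^*)
$$

*for every $\beta$-noisy $k$-response query $q$. In particular, $EPU(S)\le EPU(S^*)$ for all $S\in X^k$.*

**Proof:** Fix $w$ and a slate $Y$. Both $q(w)$ and $q_Y(w)$ give mass $\beta$ to each position and then distribute the remaining mass $1-k\beta$. The vector $q_Y(w)$ puts all of that remainder where $u_Y(w)$ is largest. Hence

$$
q(w)\cdot u_Y(w)\;\le\;\beta\sum_i u(y_i;w)+(1-k\beta)\max_i u(y_i;w)\;=\;q_Y(w)\cdot u_Y(w). \tag{3}
$$

Using in turn (2), (3), the choice of $S^*$, and (2) again,

$$
EPU(q)=\sup_Y\mathbb E[q\cdot u_Y]\;\le\;\sup_Y\mathbb E[q_Y\cdot u_Y]\;=\;\mathbb E[q_{S^*}\cdot u_{S^*}]\;\le\;EPU(S^*).\qquad\blacksquare \tag{4}
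$$

The last sentence of Theorem 1 is Theorem 2 of [1]. Taking $q=q_{S^*}$ shows that the two optimal values are equal as well.

The proof also explains the coincidence. Consider $\mathbb E[q\cdot u_Y]$ as a function of a $\beta$-noisy query $q$ and a slate $Y$. By (2), optimizing over $Y$ gives $EPU(q)$. By (3), optimizing over $q$ gives $EUS(Y)$. Query selection and slate recommendation are therefore the same joint maximization, performed in the two possible orders.

## 4 Other Slate Conventions and Response Models

### 4.1 Sets without Repetition

Slates in $X^k$ may repeat an option. The argument of [1] needs this convention too, since the $k$ posterior-optimal options that form $T(S)$ may coincide. If repetition is forbidden, our proof gives the following.

**Theorem 2** *In each of the following settings, an admissible set that maximizes EUS also maximizes EPU among admissible sets:*

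*(a) the nonempty sets of at most $k$ options are admissible, and the same $\beta\in[0,1/k]$ applies at every size;*

*(b) the sets of exactly $k$ distinct options are admissible, and $\beta=0$;*

*(c) the sets of exactly two distinct options are admissible, and $\beta\in[0,1/2]$.*

The remaining reading, with constant noise and exactly $k\ge3$ distinct options, is false in general.

**Observation 1** *For $k=3$ and $\beta=1/4$, there is an instance with four options in which the unique EUS-optimal set of three distinct options is not EPU-optimal among such sets.*

### 4.2 Logistic Responses

In the logistic model L with parameter $\gamma>0$, position $i$ is selected with probability proportional to $e^{\gamma u(x_i;w)}$. We indicate the response model by a subscript. Let

$$
\Delta_{\max}=\frac1\gamma\,\mathcal L_W\!\left(\frac{k-1}{e}\right),
$$

where $\mathcal L_W$ is the Lambert function. The following bounds are known from [1, Theorems 3 and 4] and [5, Theorem 2]. They follow from (4) and the inequality $s\le e^{s-1}$, which replaces the multivariate maximization in [1].

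**Theorem 3** *Every $Y\in X^k$ satisfies $EUS_L(Y)\ge EUS_{NL}(Y)-\Delta_{\max}$. If $S^*$ maximizes either $EUS_L$ or $EUS_{NL}$ over $X^k$, then every $k$-response query $q$ satisfies*

$$
EPU(q)-\Delta_{\max}\le EUS_L(S^*)\le EPU_L(S^*).
$$

## 5 Conclusions

Under zero or constant noise, the user picks the best lottery from a family that does not depend on the slate. This fact alone makes an optimal recommendation slate in $X^k$ an optimal choice query. It also shows that no other kind of $k$-response question can do better if its likelihoods obey the same lower bound.

## Appendix: Proofs for Section 4

The two inequalities in (4) do not depend on the optimality of $S^*$. For any $m\le k$, any $\beta$-noisy $m$-response query $q$ and any $S\in X^m$, they read

$$
EPU(q)\le\sup_{Y\in X^m}EUS(Y),\qquad EUS(S)\le EPU(S). \tag{5}
$$

**Proof of Theorem 2:** Let $S^*$ maximize EUS among admissible sets, and let $S$ be admissible.

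(a) For a slate $Y\in X^m$, put $M(w)=\max_i u(y_i;w)$. Then

$$
EUS(Y)=\mathbb E\Big[M(w)-\beta\sum_{i=1}^m\big(M(w)-u(y_i;w)\big)\Big].
$$

Deleting a repeated entry preserves $M$ and removes a nonnegative term from the sum, so it cannot lower EUS. Thus $EUS(Y)\le EUS(S^*)$ whenever $m\le k$. Applying (5) with $m=|S|$, and then with $m=|S^*|$, gives $EPU(S)\le EUS(S^*)\le EPU(S^*)$.

(b) The entries of any $Y\in X^k$ lie in some set of $k$ distinct options. When $\beta=0$, that set has EUS at least $EUS(Y)$. So $S^*$ maximizes EUS over $X^k$, and Theorem 1 applies.

(c) By (2), it suffices to show that $\mathbb E[q_S\cdot u_Y]\le EPU(S^*)$ for each $Y\in X^2$. If the entries of $Y$ differ, (3) bounds the left side by $EUS(Y)\le EUS(S^*)\le EPU(S^*)$. If they coincide, then $q_S\cdot u_Y=q_{S^*}\cdot u_Y$, and (2) gives the bound. ∎

**Proof of Observation 1:** Take three equally likely parameters and the following utilities, with row totals $t(x)$.

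| $x$ | $w_1$ | $w_2$ | $w_3$ | $t(x)$ |
|---|---|---|---|---|
| $a$ | 7 | 2 | 0 | 9 |
| $b$ | 6 | 1 | 2 | 9 |
| $c$ | 0 | 3 | 3 | 6 |
| $d$ | 0 | 0 | 0 | 0 |

Every set $S$ of three options has a unique best option at each parameter. Let $B_x$ be the set of parameters at which $x$ is best in $S$. The joint probability of parameter $w$ and response $x$ is $2/12$ if $w\in B_x$, and $1/12$ otherwise. Therefore

$$
12\,EUS(S)=\sum_{x\in S}\Big(t(x)+\sum_{w\in B_x}u(x;w)\Big),\qquad
12\,EPU(S)=\sum_{x\in S}\max_{y\in X}\Big(t(y)+\sum_{w\in B_x}u(y;w)\Big).
$$

On $\{a,b,c\}$, $\{a,b,d\}$, $\{a,c,d\}$ and $\{b,c,d\}$, the values of $12\,EUS$ are $37$, $29$, $28$ and $27$. So $\{a,b,c\}$ is the unique maximizer. Now compare the first two sets as queries.

- For $\{a,b,c\}$ we have $B_a=\{w_1\}$, $B_b=\emptyset$ and $B_c=\{w_2,w_3\}$, so $12\,EPU=16+9+12=37$.
- For $\{a,b,d\}$ we have $B_a=\{w_1,w_2\}$, $B_b=\{w_3\}$ and $B_d=\emptyset$, so $12\,EPU=18+11+9=38$.

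The second is strictly better. ∎

**Proof of Theorem 3:** Put $c=\gamma\Delta_{\max}$, so that $c=(k-1)e^{-c-1}$. Fix $w$ and $Y$, and let $z_i=\gamma\big(\max_j u(y_j;w)-u(y_i;w)\big)$. Some $z_i$ is zero. For each of the other $k-1$ positions, the inequality $s\le e^{s-1}$ at $s=z_i-c$ gives $(z_i-c)e^{-z_i}\le e^{-c-1}$. Hence

$$
\sum_i (z_i-c)e^{-z_i}\le -c+(k-1)e^{-c-1}=0 .
$$

The utility lost at $w$ by logistic selection is therefore

$$
\frac1\gamma\cdot\frac{\sum_i z_ie^{-z_i}}{\sum_i e^{-z_i}}\le\frac c\gamma=\Delta_{\max}.
$$

Taking expectations proves the first claim.

Every query is $0$-noisy. So (5) with $\beta=0$, followed by the first claim, gives for either choice of $S^*$

$$
EPU(q)\le\sup_{Y\in X^k} EUS_{NL}(Y)\le EUS_L(S^*)+\Delta_{\max}.
$$

Finally, taking $Y=S^*$ in (2) for the logistic query $S^*$ gives $EUS_L(S^*)\le EPU_L(S^*)$. ∎
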